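# Approximating a generalized Jacobian element from directional derivatives, and the Kakeya conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $n\ge3$ and $m\ge2$, and consider a 1-Lipschitz, directionally differentiable map from $\mathbb R^n$ to $\mathbb R^m$. We ask how many exact directional derivatives are needed to produce a matrix that is guaranteed to lie within $\varepsilon$ of Clarke's generalized Jacobian. A fixed difference formula uses $O(\varepsilon^{-(n-2)})$ of them. Among adaptive methods that may be randomized but may never err, this exponent is shown to be optimal for all such $n$ and $m$ if and only if the Minkowski form of the Kakeya conjecture holds in every dimension. The equivalence already holds for $m=2$. Without the conjecture, the exponent is shown to be optimal whenever $n\le5$ or $n\le2^{m-2}+m+1$. The lower bounds hold even for piecewise-linear maps. They rest on a construction of Lipschitz vector fields that have constant divergence, take values in a low-dimensional subspace, and vanish on prescribed lines. Examples show that the exponent drops if there is only one output, or if a small probability of error is allowed.

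## 1 Introduction

Nonsmooth Newton methods [18] replace the Jacobian of a map $f:\mathbb R^n\to\mathbb R^m$ by an element of Clarke's generalized Jacobian $\partial f(x)$ [3]. Such an element is hard to obtain, since stacking subgradients of the components of $f$ need not produce one. Directional derivatives are more accessible. They obey an exact chain rule, and they can be evaluated for implicitly defined maps such as solutions of parametric differential equations [17].

Khan and Yuan [11] asked whether an oracle for directional derivatives is enough to compute a generalized derivative. They proved that four evaluations give a Clarke subgradient of a scalar function of two variables. They also showed that their formula fails for three variables, and left higher dimensions open. This article takes up their question for maps with at least two outputs. An exact element is then out of reach even for two variables (Example 4.1). We therefore study the least expected number $Q_{n,m}(\varepsilon)$ of evaluations with which a method can guarantee accuracy $\varepsilon$.

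A simple difference formula gives $Q_{n,m}(\varepsilon)=O(\varepsilon^{-(n-2)})$. The main result, Theorem 3.11, is that

$$Q_{n,m}(\varepsilon)=\varepsilon^{-(n-2)+o(1)}\qquad\text{for all fixed } n\ge3,\ m\ge2$$

if and only if every Besicovitch set, in every dimension, has full Minkowski dimension. If one Besicovitch set is smaller, then a randomized method that never errs beats this exponent for $m=2$ and all large $n$, along a sequence of tolerances. The displayed rate is proved unconditionally when $n\le5$ or $n\le2^{m-2}+m+1$.

The Kakeya problem enters as follows. With two outputs, sampling along the boundary of one planar triangle can rule out one direction of separation between a candidate matrix and $\partial f(x)$. Ruling out all directions requires a triangle parallel to every plane, so the cost depends on how much these triangles can overlap. The harder step is to show that no other pattern of samples, spread over any number of scales, does essentially better.

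The Kakeya conjecture is known in dimensions two [4] and three [20]. As reported in [13], a recent manuscript by OpenAI proves the local smoothing conjecture in all dimensions, and this implies the Kakeya conjecture. Granting that result, the displayed rate holds for all $n\ge3$ and $m\ge2$. We have not examined that manuscript, so the conjecture is kept as an explicit hypothesis.

Besides [11], the closest work is that of Audet and Hare [1], who reconstruct polyhedral subdifferentials of scalar functions, and that of Imbert [9], who expresses the support function of $\partial f(x)$ through boundary fluxes. Imbert's use of the divergence theorem underlies our upper bounds. Divergence also appears as an obstruction to vector-valued mean value estimates in [14], and De Masi and Marchese [5] prescribe the divergence of a Lipschitz field on most of the mass of a singular measure. Our fields must instead have prescribed divergence almost everywhere, vanish on a given set, and have as few as two components. The recent lower bounds in [6, 12] concern deterministic searches for stationary points of scalar functions. Lexicographic differentiation [15] uses a stronger oracle and yields elements of the plenary hull of $\partial f(x)$ [10]. That larger set suffices for many numerical methods, and our lower bounds do not apply to it.

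Section 2 fixes the model and states the results that are used without proof. Section 3 proves the main theorem, and Section 4 gives examples.

## 2 Mathematical background

Vectors carry the Euclidean norm and matrices the Frobenius norm. The open $\delta$-neighborhood of a set $E$ is $\mathcal N_\delta(E)$, and $|E|$ is its Lebesgue measure. For a cube $b$, the concentric cube that is $j$ times as wide is $jb$. The set $\mathrm{Gr}(p,k)$ of $k$-dimensional subspaces of $\mathbb R^p$ carries its invariant probability measure. The letters $C,c>0$ denote constants that depend only on the dimensions, unless stated otherwise.

### 2.1 Directional derivatives and generalized Jacobians

**Definition 2.1.** Let $f:\mathbb R^n\to\mathbb R^m$ be Lipschitz near $x$. It is *directionally differentiable* at $x$ if
$$f'(x;z):=\lim_{t\downarrow0}\frac{f(x+tz)-f(x)}t$$
exists for all $z$. Its *generalized Jacobian* $\partial f(x)$ is the convex hull of all limits of $Df(x_j)$, where $x_j\to x$ through points of differentiability.

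**Lemma 2.2.** *Let $f$ be Lipschitz near $x$ and directionally differentiable at $x$, and put $\psi:=f'(x;\cdot)$. Then $D\psi\in\partial f(x)$ almost everywhere. If $K$ is closed and convex and $Df\in K$ almost everywhere near $x$, then $\partial f(x)\subset K$.*

*Proof.* A Lipschitz map has its derivative in $K$ almost everywhere exactly when its mollifications do. This property therefore survives rescaling and locally uniform limits, and so passes from $f$ to its directional derivative maps. At points of differentiability near $x$, this gives the second claim. At $x$, with $K$ an arbitrarily small closed convex neighborhood of $\partial f(x)$, it gives the first. ∎

**Definition 2.3.** An *input* is a map $f$ that is 1-Lipschitz near $x$ and directionally differentiable at $x$. An *$\varepsilon$-method* evaluates $f'(x;\cdot)$ exactly in adaptively chosen directions. It may toss fair coins and perform any computation. On each input it must halt with probability one, and whenever it halts it must return a matrix within $\varepsilon$ of $\partial f(x)$.

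Its *cost* is the supremum, over inputs, of its expected number of evaluations. The infimum of the costs of all $\varepsilon$-methods is $Q_{n,m}(\varepsilon)$.

Deterministic methods are included in this definition.

### 2.2 Besicovitch sets

A *Besicovitch set* is a compact subset of $\mathbb R^p$ that contains a unit segment in every direction.

**Conjecture 2.4 (Kakeya, Minkowski form).** *For every $p$, every Besicovitch set $B\subset\mathbb R^p$, and every $\gamma>0$, we have $|\mathcal N_\delta(B)|\ge\delta^\gamma$ for all sufficiently small $\delta$.*

The following estimates are known.

**Proposition 2.5.** *Fix $1\le k\le p$, a number $a>0$, and a ball in $\mathbb R^p$. Let $E$ be a measurable subset of the ball. Suppose that, for a set of $W\in\mathrm{Gr}(p,k)$ of measure at least $a$, the set $E$ fills at least the fraction $a$ of the $\delta$-neighborhood of some $k$-cube parallel to $W$ with side in $[1,2]$. Then, uniformly in $E$ as $\delta\to0$:*

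1. *$|E|\ge\delta^{o(1)}$ if $k=1$ and $p\le3$;*
2. *$|E|\ge\delta^{o(1)}$ if $k\ge2$ and $p\le2^{k-1}+k$;*
3. *$|E|\ge\delta^{(p-2)/2+o(1)}$ if $k=1$ and $p\ge2$.*

The case $k=p$ is trivial. Part 1 is due to Córdoba [4] and to Wang and Zahl [20, Theorem 1.2]. Part 2 follows from Bourgain's bounds for the $k$-plane maximal operator [2]; see also [16, Section 1]. Part 3 is due to Wolff [21].

### 2.3 Flows

We use the max-flow min-cut theorem for finite graphs in two forms [8].

* If every cut between two disjoint vertex sets has at least $t$ edges, then the sets are joined by at least $t$ edge-disjoint paths.
* Let $\nu,\nu'$ be probability measures on the vertices. Suppose that, for every vertex set $U$, the quantity $|\nu(U)-\nu'(U)|$ is at most $t$ times the number of edges leaving $U$. Then some flow carries $\nu$ to $\nu'$ with load at most $t$ on each edge.

## 3 Approximating a generalized Jacobian element from directional derivatives

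Sections 3.1 and 3.2 construct methods. Sections 3.3 and 3.4 construct maps that a small set of evaluations cannot distinguish from zero. Section 3.5 combines the two.

### 3.1 A difference formula

Put $d:=n-1$ and $\psi:=f'(x;\cdot)$. For $h\in(0,1]$, consider the 1-Lipschitz map
$$g:\mathbb R^d\to\mathbb R^m:\ y\mapsto\psi(hy,1)/h .$$
By Lemma 2.2 and positive homogeneity, $D\psi(hy,1)$ exists and lies in $\partial f(x)$ for almost every $y$. Its first $d$ columns form $Dg(y)$. By Euler's identity, its last column is within $2h\|y\|$ of $\psi(e_n)$. Let $K_g$ be the closed convex hull of these matrices $Dg(y)$ for $y\in[-1,2]^d$. Then, for every $A\in\mathbb R^{m\times d}$,
$$\operatorname{dist}\big([A\ \ \psi(e_n)],\,\partial f(x)\big)\le\operatorname{dist}(A,K_g)+Ch.\tag{3.1}$$

**Proposition 3.1.** *For each integer $M\ge1$, a fixed linear formula in $2(n-1)M^{n-2}+1$ directional derivatives gives a matrix within $C/M$ of $\partial f(x)$ for every input. Hence $Q_{n,m}(\varepsilon)\le C\varepsilon^{-(n-2)}$ for $\varepsilon\le1$.*

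*Proof.* Take $h=1/M$. The mean of $Dg$ over $[0,1]^d$ belongs to $K_g$. Its $i$th column is the mean of $g(y+e_i)-g(y)$ over the facet $y_i=0$. The midpoint rule with $M^{d-1}$ nodes approximates this mean to within $C/M$. Now apply (3.1). ∎

### 3.2 Faster methods from small Besicovitch sets

For a dyadic cube $q=z+\ell[0,1]^d\subset[0,1]^d$, define
$$g_q(y):=\frac{g(z+\ell y)-g(z)}\ell,\qquad A_q:=[g_q(e_1)\ \cdots\ g_q(e_d)].$$
The next lemma is a qualitative form of the known fact that Lipschitz maps are nearly affine at most locations and scales [7].

**Lemma 3.2.** *Given $\delta,\alpha\in(0,1)$, a dyadic cube $q$ can be drawn using finitely many coin tosses so that, for every 1-Lipschitz $g$, with probability at least $1-\alpha$,*
$$\|g_q(y)-A_qy\|\le\delta\qquad\text{for all }y\in[0,1]^d.\tag{3.2}$$

*Proof.* Let $\bar A_q$ be the mean of $Dg$ over $q$. Let $v_j(q)$ be the average of $\|\bar A_{q'}-\bar A_q\|^2$ over the descendants $q'$ that lie $j$ generations below $q$. This quantity is nondecreasing in $j$.

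There exist $j$ and $\tau>0$, independent of $g$ and $q$, for which $v_j(q)\le\tau$ implies (3.2). Otherwise, take counterexamples with $j\to\infty$ and $\tau\to0$. A subsequence of the rescaled maps converges uniformly. The derivative of its limit has the same mean on every dyadic cube, so the limit is linear. Then (3.2) eventually holds, which is a contradiction.

Choose one of the generations $0,j,\dots,(J-1)j$ uniformly, and choose $q$ uniformly in that generation. Orthogonality of martingale increments gives $\mathbb E\,v_j(q)\le m/J$. By Markov's inequality, it suffices to let $J$ be a power of two with $J\ge m/(\alpha\tau)$. ∎

**Proposition 3.3.** *Suppose that a Besicovitch set $B\subset\mathbb R^p$ satisfies $|\mathcal N_\delta(B)|<\delta^\gamma$ along a sequence $\delta\to0$, where $\gamma>0$. Let $n>3p$ and $J:=\lfloor(n-1)/(3p)\rfloor$. Then $Q_{n,2}(\varepsilon)=O(\varepsilon^{-(n-1-J\gamma)})$ along a sequence $\varepsilon\to0$.*

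*Proof.* Constants here may depend on $B$. For every $u\in\mathbb R^{pJ}$ with $\|u\|\le1$, the Cartesian power $B^J$ contains a segment $a(u)+[0,1]u$. Split the coordinates of $\mathbb R^d$ into three blocks of size $pJ$ and a remainder.

Given orthogonal vectors $u,u'\in\mathbb R^d$ of length $\frac12$, put
$$z:=\big(a(u_1),\ a(u_2'),\ a(u_3'-u_3)-u_3,\ 0\big),$$
where subscripts denote blocks. Along each side of the triangle with vertices $z$, $z+u$, $z+u'$, one of the three blocks stays in $B^J$. All these triangles lie in a fixed cube, which we rescale to $[0,1]^d$.

For $\delta$ in the given sequence, $B$ is covered by $C\delta^{\gamma-p}$ balls of radius $\delta$. Hence there is a set $S\subset[0,1]^d$ of at most $C\delta^{J\gamma-d}$ points whose $\delta$-neighborhood contains the boundaries of all the triangles.

The method takes $h=\delta$ and draws $q$ as in Lemma 3.2, with $\alpha=\frac12$. It tests the inequality in (3.2) at the points of $S$ only. If the test succeeds, it returns $[A_q\ \ \psi(e_n)]$; otherwise it draws again. The expected number of tests is at most two.

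Suppose that a test succeeds, and let $P\in\mathbb R^{2\times d}$ have norm one. Choose one of the triangles that is parallel to a plane containing the rows of $P$. The field $y\mapsto P^{\mathsf T}(g_q(y)-A_qy)$ is parallel to this plane and has norm at most $C\delta$ on the triangle's boundary. Its divergence is $\langle P,Dg_q-A_q\rangle$. The planar divergence theorem, applied to mollifications of $g_q$, gives
$$\max_{A\in K_g}\langle P,A-A_q\rangle\ge-C\delta .$$
Since $P$ was arbitrary, $\operatorname{dist}(A_q,K_g)\le C\delta$. By (3.1), this is a $C\delta$-method. ∎

### 3.3 Vector fields that vanish on prescribed lines

**Definition 3.4.** A set $\Lambda$ *$(\delta,\theta)$-obstructs* a $k$-dimensional subspace $W$ if some $k$-cube parallel to $W$, of any side $\ell$ and in any position, has more than the fraction $\theta$ of its measure in $\mathcal N_{\delta\ell}(\Lambda)$.

An orthonormal frame $v_1,\dots,v_r$ in $\mathbb R^n$ is *$(\delta,\theta)$-clear* of a set $\Sigma$ if, for each $i$, the orthogonal projection of $\Sigma$ onto $v_i^\perp$ does not $(\delta,\theta)$-obstruct $\operatorname{span}\{v_j:j\ne i\}$.

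This subsection uses the following setup. Case (A) leads to the unconditional bounds, and case (B) leads to the equivalence.

**Assumption 3.5.** The set $\Sigma\subset\mathbb R^n$ is a nonempty finite union of lines through the origin. The integer $M\ge2$ is a power of two, and $\delta=5\sqrt n/M$. A frame $v_1,\dots,v_r$ with $2\le r\le n-1$ is $(\delta,\theta)$-clear of $\Sigma$, where either

* **(A)** $\theta=\theta_r:=1/(2^{r+3}r)$ and $\lambda=1$, or
* **(B)** $r=2$ and $\theta=1-\lambda$, with $0<\lambda\le\frac12$.

Use the frame to identify $V:=\operatorname{span}\{v_i\}$ with $\mathbb R^r$, and identify $V^\perp$ with $\mathbb R^{n-r}$. Put $w:=\operatorname{dist}(\cdot,\Sigma)$.

For $s\in2^{\mathbb Z}$, an *$s$-cell* is a closed dyadic cube in $V$ of side $s$, and an *$s$-box* is one of side $Ms$. Given $y\in s\mathbb Z^{n-r}$, an $s$-cell $q$ is *free at $y$* if $w\ge4\sqrt n\,s$ on $q\times\{y\}$. The common facet of two adjacent $s$-cells is *open at $y$* if both cells are free at $y$.

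For an $s$-box $b$, let $b'$ denote the $2s$-box that contains it. Call $y'\in2s\mathbb Z^{n-r}$ *linked* to $y$ if $\|y-y'\|_\infty\le3s$. Since $w$ is 1-Lipschitz, linked points have the following property:
$$\text{if a $2s$-cell is free at }y',\text{ then the $s$-cells inside it are free at }y.\tag{3.3}$$

**Lemma 3.6.** *Under Assumption 3.5, to every $s$, every $s$-box $b$ and every $y\in s\mathbb Z^{n-r}$ one can assign a probability density $\nu_{b,y}$ on $b$ with the following properties.*

1. *It is constant on each $s$-cell, and vanishes on the cells that are not free at $y$.*
2. *It is uniform on $b$ if all cells of $5b$ are free at $y$.*
3. *If $y'$ is linked to $y$, then a flow between the $s$-cells of $3b'$ carries $\nu_{b,y}$ to $\nu_{b',y'}$. This flow crosses only facets that are open at $y$, with load at most $C\lambda^{-1}M^{1-r}$ on each.*

*Proof.* Write $\nu=\nu_{b,y}$ and $\nu'=\nu_{b',y'}$. If a cell $q$ is not free at $y$, then $q\times\{y\}\subset\mathcal N_{\delta Ms}(\Sigma)$.

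*Case (A).* We route through random intermediate cells, as in [19]. Since the frame is clear, for each $i$ at most the fraction $\theta$ of the rows of $b$ parallel to $v_i$ contain a cell that is not free.

The *staircase* from a cell $q$ to a cell $u$ is the path that adjusts coordinates $1,\dots,r$ in order. If $q$ and $u$ are independent and uniform in $b$, then its $i$th leg lies in a uniformly distributed row. So the whole staircase is free with probability at least $1-r\theta$.

Call $q$ a *hub* if its staircase to $u$ is free for all but at most the fraction $2r\theta=2^{-r-2}$ of the cells $u$ of $b$. By Markov's inequality, at least half the cells are hubs. Let $\nu$ be uniform on the hubs. Properties 1 and 2 follow.

Let $q$ be a hub of $(b,y)$, and let $\tilde q$ be an $s$-cell inside a hub of $(b',y')$. A staircase of $s$-cells lies inside the staircase that joins the corresponding $2s$-cells. Since $|b|=2^{-r}|b'|$, (3.3) shows that $\tilde q$ has free staircases to at least three quarters of the cells of $b$. So does $q$. Thus at least half the cells of $b$ can be reached from both.

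Send the mass $\nu(q)\nu'(\tilde q)$ from $q$ to $\tilde q$, divided equally among these intermediate cells. After summing over $q$ and $\tilde q$, each staircase carries at most $CM^{-2r}$. A given facet is crossed by at most $(2M)^{r+1}$ staircases in $b'$, because it determines $r-1$ of the $2r$ coordinates of their endpoints. This proves property 3.

*Case (B).* Facets are now edges of the grid $s\mathbb Z^2$, and diameters are measured in $\|\cdot\|_\infty$. We first note that
$$\text{every path along grid edges of diameter at least }Ms\text{ has at least }\lambda M\text{ open edges.}\tag{3.4}$$
Indeed, the projection of such a path onto one of the axes covers $M$ consecutive grid intervals. Each interval is the projection of an edge of the path. If fewer than $\lambda M$ of these edges were open, then the direction of that axis would be $(\delta,1-\lambda)$-obstructed.

We also use the following planar fact. The boundary of a finite union $U$ of cells splits into edge-disjoint simple closed grid curves, and $\mathbf 1_U$ is almost everywhere the sum modulo 2 of the indicators of their interiors.

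If $b\subset U\subset3b$, then one of these curves encloses $b$. By (3.4), $\partial U$ has at least $\lambda M$ open edges. Hence there are at least $\lambda M$ paths of cells from $b$ to the outside of $3b$ that cross only open edges, with no edge crossed twice. Define $\nu$ by giving equal mass to each path and placing it on the path's first cell. If all cells of $5b$ are free, instead let $\nu$ be uniform, and move each cell's mass out of $3b$ in the direction $v_1$. Properties 1 and 2 hold. In both cases, $\nu$ is transported out of $3b$ through open edges with load at most $1/(\lambda M)$.

The paths for $\nu'$ consist of $2s$-cells. Replace each by four parallel paths of $s$-cells, each with a quarter of the mass. By (3.3), this transports $\nu'$ out of $3b'$ through edges open at $y$. Each such edge receives at most a quarter of the load of a coarse edge, at most twice. Therefore, for every union $I$ of $s$-cells of diameter less than $Ms$,
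$$\max\{\nu(I),\nu'(I)\}\le\frac{\#\{\text{open edges of }\partial I\}}{\lambda M},\tag{3.5}$$
because all mass that starts in $I$ must leave $I$.

By Section 2.3, property 3 follows if every union $U$ of $s$-cells of $3b'$ satisfies
$$|\nu(U)-\nu'(U)|\le\frac{\#\{\text{open edges of }\partial U\text{ not contained in }\partial(3b')\}}{\lambda M}.$$
Consider the boundary curves of $U$ that meet $b'$. Suppose that one has diameter at least $Ms$. It contains a subpath of diameter $Ms$ that starts in $b'$, and this subpath lies in the interior of $3b'$. By (3.4), the right side is at least one, and the inequality holds.

Otherwise, all these curves have diameter less than $Ms$ and lie in the interior of $3b'$. Outside the union $I$ of their interiors, $\mathbf 1_U$ is almost everywhere constant on $b'$. Hence $|\nu(U)-\nu'(U)|\le\max\{\nu(I),\nu'(I)\}$. Apply (3.5) to each interior and sum. ∎

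These flows can now be assembled across all scales. Informally, mass is created everywhere at unit rate and is carried to infinity without touching $\Sigma$.

**Proposition 3.7.** *Under Assumption 3.5, there is a Lipschitz map $X:\mathbb R^n\to V$ with*
$$X=0\ \text{on }\Sigma,\qquad\operatorname{div}X=1\ \text{almost everywhere},\qquad\operatorname{Lip}X\le C\lambda^{-1}M\log M .$$

*Proof.* For adjacent $s$-cells $q,\tilde q$, there is a field on $V$ that is supported in $q\cup\tilde q$ and has divergence $\mathbf 1_q-\mathbf 1_{\tilde q}$, norm at most $Cs$, and Lipschitz constant at most $C$. To see this, rescale so that $q=[-1,1]^r$ and $\tilde q=q+2e_i$. Put $\varphi(\zeta):=\max\{0,1-\|\zeta\|_\infty\}$ and $Y_0(\zeta):=-\varphi(\zeta)\zeta$. Then $\operatorname{div}Y_0=\mathbf 1_q-(r+1)\varphi$, so a suitable field is
$$Y_0(\zeta)-Y_0(\zeta-2e_i)+(r+1)e_i\int_0^2\varphi(\zeta-te_i)\,dt .$$

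Sum these fields, weighted by $M^r$ times the flow in Lemma 3.6. This gives a field $Y_{b,y,y'}$, supported on the cells of $3b'$ that are free at $y$, with
$$\operatorname{div}Y_{b,y,y'}=|b|(\nu_{b,y}-\nu_{b',y'}),\qquad\|Y_{b,y,y'}\|\le CsM/\lambda,\qquad\operatorname{Lip}Y_{b,y,y'}\le CM/\lambda .$$

The functions $\chi_{s,y}(\eta):=\prod_j\max\{0,1-|\eta_j-y_j|/s\}$, for $y\in s\mathbb Z^{n-r}$, form a partition of unity on $V^\perp$. For $(\zeta,\eta)\in V\times V^\perp$, define
$$\mu_s(\zeta,\eta):=\sum_y\chi_{s,y}(\eta)\sum_b|b|\,\nu_{b,y}(\zeta).$$
Then
$$\mu_s-\mu_{2s}=\sum_{y,y',b'}\chi_{s,y}\,\chi_{2s,y'}\sum_{b\subset b'}|b|(\nu_{b,y}-\nu_{b',y'}),$$
and only linked pairs $y,y'$ contribute. Call $(y,y',b')$ *active* if at least one density in the inner sum is not uniform on its box. For the other triples, the inner sum vanishes. Put
$$X_s(\zeta,\eta):=\sum_{(y,y',b')\text{ active}}\chi_{s,y}(\eta)\,\chi_{2s,y'}(\eta)\sum_{b\subset b'}Y_{b,y,y'}(\zeta),$$
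again summing over linked pairs. The cutoffs are constant along $V$, and the fields take values in $V$. Hence $\operatorname{div}X_s=\mu_s-\mu_{2s}$. The terms have bounded overlap, so $\|X_s\|\le CsM/\lambda$ and $\operatorname{Lip}X_s\le CM/\lambda$.

Both $X_s$ and $\mu_s$ use only free cells, so they vanish where $w<s$. For an active triple, property 2 shows that some cell of $5b'$ fails to be free at $y$ or at $y'$. Thus $X_s$ is supported in $\{s\le w\le CMs\}$. Likewise, $\mu_s=1$ where $w>CMs$.

Set $X:=\sum_{s\in2^{\mathbb Z}}X_s$. Near each point outside $\Sigma$, only $O(\log M)$ terms are nonzero. Also $\|X\|\le CMw/\lambda$, so $X$ is continuous and vanishes on $\Sigma$. The Lipschitz bound follows. Outside $\Sigma$ the divergences telescope:
$$\operatorname{div}X=\lim_{s\to0}\mu_s-\lim_{s\to\infty}\mu_s=1.\qquad∎$$

### 3.4 Finding a clear frame

Different subspaces may be obstructed at very different locations and scales. This subsection moves the obstructions to a single scale and removes one further dimension, at a logarithmic cost.

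**Definition 3.8.** Let $1\le k\le p$ and $0<\theta<1$. Define $\kappa_{p,k}(\delta,\theta)$ as the least cardinality of a set $Z\subset[0,1]^p$ with the following property. For a set of $W\in\mathrm{Gr}(p,k)$ of measure at least $1/(4k+4)$, some $k$-cube parallel to $W$ with side in $[1,2]$ has more than the fraction $\theta$ of its measure in $\mathcal N_\delta(Z+\mathbb Z^p)$.

A grid shows that $\kappa_{p,k}(\delta,\theta)\le C\delta^{-p}$.

**Lemma 3.9.** *Let $1\le k\le p$ and $\theta_{k+1}\le\theta<1$, and let $\delta$ be sufficiently small in terms of $p$. Suppose that a union $\Lambda$ of $N$ lines through the origin in $\mathbb R^{p+1}$ $(\delta,\theta)$-obstructs a subset of $\mathrm{Gr}(p+1,k)$ of measure at least $a:=1/(k+1)$. Then*
$$\kappa_{p,k}(\delta,\theta)\le CN\log^3(1/\delta).$$

*Proof.* We may assume $N\le c\delta^{-p}$ with $c$ small, since otherwise the grid bound suffices.

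*Step 1: counting scales.* Measure the distance between lines by their angle. For $t\in2^{\mathbb Z}$, choose maximal $t$-separated families $\Lambda_t$ among the given lines, with $\Lambda_{2t}\subset\Lambda_t$. Let $R$ be a power of two in $[C_0/\delta,2C_0/\delta]$, where $C_0$ is a large constant. Call $(t,L)$ *crowded* if $L\in\Lambda_t$ and another line of $\Lambda_t$ makes an angle less than $Rt/2$ with $L$.

If such an $L$ belongs to $\Lambda_{Rt}$, then its neighbor does not. Two lines of $\Lambda_{Rt}$ cannot share such a neighbor. So the number of crowded pairs is at most
$$2\sum_t(\#\Lambda_t-\#\Lambda_{Rt})\le2N\log_2R .$$

*Step 2: obstructions use crowded pairs.* For an obstructed $W$, take a cube $T$ as in Definition 3.4. Dilate it about the origin so that $\max_{z\in T}\|z\|=1$. Let $\ell$ be its side, and choose $t\in2^{\mathbb Z}$ with $\delta\ell\le t<2\delta\ell$. Call a line of $\Lambda_t$ *relevant* if it passes within $2t$ of $T$. More than the fraction $\theta$ of $T$ lies within $2t$ of relevant lines.

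If $k\ge2$, a single tube of radius $2t$ covers at most the fraction $C\delta^{k-1}<\theta$ of $T$. If $k=1$, it can cover the fraction $\theta$ only when $W$ is within angle $C\delta$ of a line of $\Lambda$. Those $W$ have measure at most $CN\delta^p\le a/2$, and we discard them.

The remaining obstructed subspaces form a set $\mathcal W$ of measure at least $a/2$, and each has at least two relevant lines. All its relevant lines pass within $C\ell$ of one unit vector in $T$. Their mutual angles are thus at most $C\ell\le Ct/\delta$. For $C_0$ large, $(t,L)$ is therefore crowded for every relevant $L$.

*Step 3: choosing a hyperplane.* Let $\xi$ be a uniform unit vector in $\mathbb R^{p+1}$. A uniform $k$-dimensional subspace of $\xi^\perp$ is uniform in $\mathrm{Gr}(p+1,k)$. So, with probability at least $a/4$, the set $\mathcal W$ contains at least the fraction $a/4$ of the $k$-dimensional subspaces of $\xi^\perp$.

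Put $\sigma_L:=|\langle\xi,u_L\rangle|$, where $u_L$ is a unit vector along $L$. Then $\mathbb P(\sigma_L<u)\le Cu$ for all $u>0$. With probability at least $1-a/16$, every $\sigma_L$ is at least $c/N$. Moreover, $\mathbb E\min\{1/\sigma_L,N/c\}\le C\log(1/\delta)$. By Markov's inequality and Step 1, we may fix $\xi$ with the property in the previous paragraph and with
$$\sum_{(t,L)\text{ crowded}}\frac1{\sigma_L}\le CN\log^2(1/\delta).\tag{3.6}$$

*Step 4: rescaling.* Let $H:=\{z:\langle\xi,z\rangle=1\}$, and identify it with $\xi^\perp\cong\mathbb R^p$ by translation. Take $W\in\mathcal W$ with $W\subset\xi^\perp$, along with its cube $T$ and scale $t$. The function $\langle\xi,\cdot\rangle$ is constant on $T$. After replacing $T$ by $-T$ if necessary, this constant is nonnegative. On $T+t\xi$ the function then has a value $h\ge t$, and $T':=(T+t\xi)/h$ lies in $H$.

Choose $\rho\in2^{\mathbb Z}$ with $\rho\le\ell/h<2\rho$. More than the fraction $\theta$ of $T'$ lies within $3t/h<12\delta\rho$ of relevant lines.

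For each relevant $L$, Step 2 gives $|h-\sigma_L|\le Ct/\delta$. Together with $h\ge t$, this confines $h$ to an interval, determined by $(t,L)$, whose endpoints have ratio at most $C/\delta$. Since $t/(2\delta)<\ell\le t/\delta$, each crowded pair allows only $O(\log(1/\delta))$ values of $\rho$.

The set $H\cap\mathcal N_{12\delta\rho}(L)$ is an ellipsoid with one semiaxis $12\delta\rho/\sigma_L$ and all others $12\delta\rho$. Cover it by $C/\sigma_L$ open balls of radius $\delta\rho$. Divide their centers, regarded as points of $\mathbb R^p$, by $\rho$, and reduce modulo $\mathbb Z^p$. Let $Z$ collect these points over all crowded pairs and all allowed $\rho$.

By (3.6), $\#Z\le CN\log^3(1/\delta)$. The cubes $T'/\rho$ show that $Z$ has the property in Definition 3.8. ∎

**Lemma 3.10.** *The following hold as $\delta\to0$.*

1. *Fix $\theta\in(0,1)$. In cases 1 and 2 of Proposition 2.5, $\kappa_{p,k}(\delta,\theta)\ge\delta^{-p+o(1)}$. In case 3, $\kappa_{p,1}(\delta,\theta)\ge\delta^{-(p+2)/2+o(1)}$.*
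2. *If Conjecture 2.4 holds, then $\kappa_{p,1}(\delta,1-\delta^\beta)\ge\delta^{-p+o(1)}$ for all fixed $p\ge1$ and $\beta>0$.*

*Proof.* Integer translations move all cubes in Definition 3.8 into a fixed ball. For part 1, apply Proposition 2.5 to the portion of $\mathcal N_{2\delta}(Z+\mathbb Z^p)$ in a slightly larger ball. Its measure is at most $C\delta^p\,\#Z$.

For part 2, suppose that $\kappa_{p,1}(\delta,1-\delta^\beta)\le\delta^{\gamma-p}$ along a sequence $\delta\to0$, with $\gamma>0$. We construct a counterexample to Conjecture 2.4 in three stages. Constants may depend on $\beta$.

*Covering all directions.* The directions supplied by $Z$ have measure at least $1/8$. With positive probability, $O(\log(1/\delta))$ independent random orthogonal images of this set cover a given $\delta$-net of directions. Apply the same orthogonal maps to the portion of $\mathcal N_{2\delta}(Z+\mathbb Z^p)$ in a fixed ball, and let $E$ be the union of the images. Then $|\mathcal N_{3\delta}(E)|\le C\delta^\gamma\log(1/\delta)$. In every direction, some unit segment has length at most $2\delta^\beta$ outside $E$.

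*Filling the gaps.* Fix an integer $J>1/\beta$, and let $u=(u_1,\dots,u_J)\in(\mathbb R^p)^J$ be a unit vector. For each $i$, take such a segment oriented along $u_i$, or any such segment if $u_i=0$. Choose $a_i$ uniformly in its first half, independently for different $i$.

For fixed $t\in[0,\frac12]$, the probability that $a_i+tu_i\notin E$ for every $i$ is at most $(4\delta^\beta)^J=o(\delta)$. So, for small $\delta$, some choice of the $a_i$ avoids this event at every $t\in\delta\mathbb Z\cap[0,\frac12]$. Every point of the segment $a+[0,\frac12]u$ then has a block in $\overline{\mathcal N_\delta(E)}$.

Take all points of a fixed large closed ball of $\mathbb R^{pJ}$ that have such a block, and dilate this set by 2. The result is a Besicovitch set $B_\delta$, contained in a ball independent of $\delta$, with
$$|\mathcal N_{2\delta}(B_\delta)|\le C\delta^\gamma\log(1/\delta).$$

*Passing to a single set.* We define compact sets $F_0\supset F_1\supset\cdots$, each containing a Besicovitch set in its interior. Let $F_0$ be the closed unit ball. Given a Besicovitch set $B\subset\operatorname{int}F_i$, choose $\rho>0$ so that the closed $\rho\sqrt{pJ}$-neighborhood $B^+$ of $B$ lies in $\operatorname{int}F_i$. Put
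$$B':=(B_\delta+\rho\mathbb Z^{pJ})\cap B^+ .$$
Each unit segment of $B_\delta$ has a lattice translate within $\rho\sqrt{pJ}$ of a parallel unit segment of $B$. So $B'$ is a Besicovitch set. It is covered by a number of translates of $B_\delta$ that is bounded independently of $\delta$.

For a sufficiently small $\delta<1/(i+1)$ in our sequence, the set $F_{i+1}:=\overline{\mathcal N_\delta(B')}$ lies in $F_i$ and satisfies $|\mathcal N_\delta(F_{i+1})|<\delta^{\gamma/2}$. By compactness, $\bigcap_iF_i$ is a Besicovitch set. It violates Conjecture 2.4. ∎

### 3.5 Optimality of the difference formula

We can now prove the main result. All asymptotics are for fixed $n$ and $m$, as $\varepsilon\to0$.

**Theorem 3.11.** *The following statements are equivalent.*

* *(i) Conjecture 2.4 holds.*
* *(ii) $Q_{n,m}(\varepsilon)=\varepsilon^{-(n-2)+o(1)}$ for all $n\ge3$ and $m\ge2$.*
* *(iii) $Q_{n,2}(\varepsilon)=\varepsilon^{-(n-2)+o(1)}$ for infinitely many $n$.*

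*The following hold unconditionally, for $n\ge3$ and $m\ge2$.*

* *(a) If $n\le5$ or $n\le2^{m-2}+m+1$, then $Q_{n,m}(\varepsilon)=\varepsilon^{-(n-2)+o(1)}$.*
* *(b) If $n\ge4$, then $Q_{n,m}(\varepsilon)\ge\varepsilon^{-n/2+o(1)}$.*

*The lower bounds in (a), in (b), and, under (i), in (ii) remain valid if the inputs are restricted to positively homogeneous piecewise-linear maps at $x=0$, with any finite number of pieces.*

*Proof.* Proposition 3.1 supplies the upper bounds. Clearly (ii) implies (iii). If (i) fails, then Proposition 3.3 contradicts the rate in (iii) as soon as $J\gamma>1$, which is so for all large $n$. Hence (iii) implies (i).

For the lower bounds, let $2\le r\le\min\{m,n-1\}$. Let $M,\delta,\theta,\lambda$ be as in Assumption 3.5, with $M$ large. We claim that
$$\varepsilon\le\frac{c\lambda\delta}{\log(1/\delta)}\quad\Longrightarrow\quad Q_{n,m}(\varepsilon)\ge\frac{c\,\kappa_{n-2,r-1}(\delta,\theta)}{\log^3(1/\delta)}.\tag{3.7}$$
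Run an $\varepsilon$-method on the zero map at $x=0$. Consider any halting run, with $N$ evaluations and output $A$. Since $\varepsilon<1$, we have $N\ge1$. Suppose that $N$ is smaller than the bound on the right of (3.7). Let $\Sigma$ be a union of $N$ lines through the origin that contains all the queried directions.

*A clear frame.* Draw $v_1,\dots,v_r$ uniformly among orthonormal frames. Given $v_i\notin\Sigma$, the projection of $\Sigma$ onto $v_i^\perp$ is a union of at most $N$ lines. The span of the other vectors is uniform in $\mathrm{Gr}(n-1,r-1)$. By Lemma 3.9, it is obstructed with probability less than $1/r$. So some frame is $(\delta,\theta)$-clear of $\Sigma$. Proposition 3.7 gives a field $X$ with Lipschitz constant at most $L:=C\lambda^{-1}M\log M$.

*A homogeneous field.* The averages
$$X^T(z):=\frac1T\int_0^Te^{-t}X(e^tz)\,dt$$
take values in $V$, are $L$-Lipschitz, vanish on $\Sigma$, and have divergence one. They satisfy $\|e^{-u}X^T(e^uz)-X^T(z)\|\le2|u|L\|z\|/T$. Along a subsequence $T\to\infty$, they therefore converge locally uniformly to a positively homogeneous field $Y$ with the same four properties.

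*A piecewise-linear field.* Average $Y(Sz)$ over matrices $S$, using a smooth probability density concentrated near the identity. The result is positively homogeneous and smooth away from the origin. Interpolate it linearly on the cones over a fine shape-regular triangulation of the boundary of $[-1,1]^n$. This produces positively homogeneous piecewise-linear fields $Y_j:\mathbb R^n\to V$ that converge locally uniformly to $Y$, with $\operatorname{Lip}Y_j\le L+o(1)$ and $\operatorname{div}Y_j\ge1-o(1)$.

For each unit vector $u\in\Sigma$, fix a positively homogeneous piecewise-linear function $\phi_u$ that equals one at $u$ and zero at the other unit vectors of $\Sigma$. Since $Y_j(u)\to0$, for large $j$ the field
$$\tilde Y:=Y_j-\sum_u\phi_uY_j(u)$$
vanishes on $\Sigma$, is $2L$-Lipschitz, and has divergence at least $\frac12$.

*Two indistinguishable inputs.* Let $P\in\mathbb R^{m\times n}$ have rows $v_1,\dots,v_r$, followed by zero rows. Then $f:=P\tilde Y/(2L)$ is an input, and $f'(0;\cdot)=f$. Almost everywhere,
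$$\langle P,Df\rangle=\frac{\operatorname{div}\tilde Y}{2L}\ge\frac1{4L}.$$
By Lemma 2.2, the same inequality holds for every matrix in $\partial f(0)$.

With the same coin tosses, the method receives only zeros on both $f$ and $-f$, and returns $A$ for each. Since $\|P\|=\sqrt r$, correctness requires
$$\frac1{4L}-\sqrt r\,\varepsilon\le\langle P,A\rangle\le-\frac1{4L}+\sqrt r\,\varepsilon .$$
For small $c$, this contradicts the hypothesis of (3.7). So every halting run on the zero map uses at least the claimed number of evaluations. This proves (3.7), using only positively homogeneous piecewise-linear inputs.

*Choice of parameters.* Assume (i). Fix $\beta>0$, and use case (B) with $\lambda=\delta^\beta$. The hypothesis of (3.7) can be met with $\delta=\varepsilon^{1/(1+\beta)+o(1)}$. Lemma 3.10 then gives
$$Q_{n,m}(\varepsilon)\ge\varepsilon^{-(n-2)/(1+\beta)+o(1)}.$$
Since $\beta$ was arbitrary, (ii) follows.

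For (a) and (b), use case (A) with $\delta=\varepsilon^{1+o(1)}$, together with part 1 of Lemma 3.10. Take $r=2$ for (b), and also for (a) when $n\le5$. In the remaining cases of (a), take $r=\min\{m,n-1\}$. ∎

## 4 Examples

### 4.1 Counterexamples for related claims

The first example shows that a positive tolerance is needed even for two variables, once there are two outputs.

**Example 4.1.** Take any finite set of unit directions in $\mathbb R^2$. Enlarge it so that consecutive directions make angles less than $\pi$. On the sector between consecutive directions $u$ and $v$, define
$$f(\alpha u+\beta v):=\min\{\alpha,\beta\}\,(u+v),\qquad\alpha,\beta\ge0 .$$
This continuous piecewise-linear map vanishes in all the given directions, and each of its pieces has trace one. So $\partial f(0)$ and $\partial(-f)(0)$ are disjoint, although the given evaluations cannot distinguish $f$ from $-f$. After scaling $f$, it follows that no $0$-method exists for $n=m=2$.

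For the four compass directions, $f(z)=\min\{|z_1|,|z_2|\}(\operatorname{sgn}z_1,\operatorname{sgn}z_2)$. The formula of [11] correctly returns zero as a subgradient of each component. The zero matrix is nevertheless at distance at least $1/\sqrt2$ from $\partial f(0)$.

The next example shows that Theorem 3.11 needs $m\ge2$.

**Example 4.2.** Let $m=1$ and $n\ge3$. For each $i\le d$, take a $\sqrt\delta$-grid on the facet $y_i=1$ of $[0,1]^d$. Take also a $\delta$-grid on a parallel disc of radius $C\sqrt\delta$ about the center of the cube. The union $S$ of these grids has $O(\delta^{-(d-1)/2})$ points. Up to sign, every direction is within $C\delta$ of the direction of a segment of length at least $\frac12$ that joins two points of $S$.

Use this $S$ in the method of Proposition 3.3. Integration along these segments replaces the divergence theorem, and gives $Q_{n,1}(\varepsilon)=O(\varepsilon^{-(n-2)/2})$. By parts (a) and (b) of Theorem 3.11, a second output strictly increases the exponent for every $n\ge3$. Under Conjecture 2.4, it at least doubles the exponent.

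The requirement that a method never err is also essential.

**Example 4.3.** Take $h=\delta$, draw $q$ as in Lemma 3.2, and return $[A_q\ \ \psi(e_n)]$ without any test. This uses $n+1$ evaluations. When (3.2) holds, $A_q$ is within $C\delta$ of the mean of $Dg$ over $q$. So the output is within $C\delta$ of $\partial f(x)$ with probability at least $1-\alpha$. The cube may be extremely small, and so this observation depends on exact arithmetic.

### 4.2 Applications

**Example 4.4 (function values).** The maps used for the lower bounds satisfy $f=f'(0;\cdot)$. Those bounds are therefore unchanged if a method may also evaluate $f$ itself at arbitrary points. In particular, they apply to adaptive finite difference schemes with any step sizes.

**Example 4.5 (differential equations).** Consider $\dot u=F(u)$ with $u(0)=u_0(x)$ and $x\in\mathbb R^3$, where $F$ and $u_0$ are Lipschitz and directionally differentiable. Let $f(x)$ be the state at a fixed final time, and let $L$ be a Lipschitz constant for $f$. Each directional derivative of $f$ is obtained by solving one auxiliary differential equation [17, Theorem 7]. By Proposition 3.1, $4M+1$ exact solves give a matrix within $CL/M$ of the generalized Jacobian of the entire final state.

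## 5 Conclusion

For maps with $n\ge3$ inputs and at least two outputs, a fixed formula approximates an element of Clarke's generalized Jacobian using $O(\varepsilon^{-(n-2)})$ directional derivatives. Among methods that never err, the optimality of this exponent in all dimensions is equivalent to the Minkowski form of the Kakeya conjecture. Optimality is unconditional for up to five inputs, and whenever $n\le2^{m-2}+m+1$.

The method that would exploit a small Besicovitch set is randomized, and we have not shown that optimality among deterministic methods alone implies the conjecture. It also remains open whether the $o(1)$ term can be removed from the exponent for two outputs.
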